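\documentclass[11pt,a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Minimax limits for regression under simultaneous cellwise and casewise contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Three-step regression was designed for data that contain both cellwise and casewise outliers. We determine, up to constants, how accurate any regression estimator can be on such data. The clean data are jointly normal, with $p$ well-conditioned covariates and a response of bounded variance. Cells are replaced by independent outliers at unknown, column-specific rates of at most $\epsilon\le 1/4$, and a fraction $\delta\le 1/4$ of the $n\ge p$ cases is arbitrary. We prove that the minimax error for the slopes is of order
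\[
r+\min\{\epsilon,\;p^{1/4}\sqrt{\epsilon r}\},\qquad r=\sqrt{p/n}+\delta .
\]
The two kinds of outliers therefore interact: cellwise outliers alone force no bias, but they amplify the bias due to casewise outliers. For fixed $\epsilon>0$, uniform consistency requires $n\gg p^2$, whereas an oracle that flags the outlying cells would restore the rate $r$. We also find the trade-off between the cellwise and casewise sensitivities of a single estimator. Finally, when the outlying values within a case may be dependent and $p$ is fixed, the minimax bias is of order $\delta+\sqrt{\epsilon\delta}+\epsilon^{3/2}$.
\end{abstract}

\section{Introduction}

The theory of robust regression grew around the Tukey--Huber contamination model (THCM), under which a fraction $\delta$ of the cases is arbitrary. The limits of estimation in this model are well understood. General lower bounds for the bias were given by \citet{he1993}, and for normal data with $n$ cases and $p$ covariates the minimax error is of order $\sqrt{p/n}+\delta$ \citep{gao2020}. In the independent contamination model (ICM) of \citet{alqallaf2009}, individual cells are replaced at a rate $\epsilon$, and few cases remain intact when $p$ is large. To handle both mechanisms, \citet{leung2016} introduced 3S-regression, which turns suspicious cells into missing values, estimates the joint scatter matrix robustly, and derives the slopes from it. They proved root-$n$ asymptotic normality for clean data. Their evidence under contamination comes from simulations, where the largest cellwise errors are due to inliers that escape the filter. This leaves open how much of the error a better method could remove.

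Later work gives influence functions and breakdown values for particular estimators \citep{centofanti2026,raymaekers2026}. Two lines of research on minimax bounds are closest to ours. \citet{diakonikolas2025} characterized the optimal large-sample error of Gaussian regression when an adversary inspects the data and then alters a fraction $\epsilon$ of each column. When signal and noise are of unit size, this error is of order $\min\{1,\epsilon\sqrt p\}$, and knowing which cells were altered does not reduce it. Their lower bounds need data-dependent contamination, so they do not apply to ICM. For covariance matrices under random cellwise contamination, \citet{loh2018} and \citet{lounici2023} obtained bounds with a non-vanishing term of order $\epsilon$. Such a term is unavoidable there because the variances are not identified. As we shall see, the slopes behave differently.

In this paper, we find the minimax error for the slopes under ICM and THCM together, for a well-conditioned normal central model with mutually independent outlying values and unknown, column-specific rates. With $r=\sqrt{p/n}+\delta$, it is of order
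\begin{equation}\label{eq:psi}
\psi(r,\epsilon)=r+\min\{\epsilon,\;p^{1/4}\sqrt{\epsilon r}\},
\end{equation}
with no logarithmic gap in $n$, $p$, $\epsilon$ or $\delta$. This has three consequences for the program of \citet{leung2016}. First, the bias caused by inliers can be removed completely when $\delta=0$, but the best uniform rate for fixed $p$ and $\epsilon>0$ is then $n^{-1/4}$. Second, no filter reduces the problem to one of missing data, because an oracle filter would give the rate $r$. Third, the two kinds of robustness conflict: an estimator with no cellwise bias has a casewise bias of order at least $\sqrt{\epsilon\delta}$ for small $\delta$, even on data without cellwise outliers.

Several ingredients are borrowed. The confounding of a mixing weight with a small effect, which leads to $n^{-1/4}$ rates, is known for location mixtures \citep{gadat2020}. \citet{chen2008} used higher conditional moments to identify a regression with a misclassified binary covariate. Our estimator follows the minimum distance principle of \citet{donoho1988}. The main new step is a stability inequality for a distance that is adapted to ICM and can be estimated at rate $\sqrt{p/n}$.

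Section~\ref{sec:model} sets up the model and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:md} presents an estimator that attains them. Section~\ref{sec:dep} allows the outlying values to be dependent, and Section~\ref{sec:concl} discusses the scope of the results. The proofs are collected in the supplementary material that follows the references.

\section{Contamination model}\label{sec:model}

Let $d=p+1$ and let $Z=(X^\top,Y)^\top\in\mathbb R^d$ be a clean case. We write $\|\cdot\|$ for the Euclidean and operator norms, and we fix a constant $\kappa\ge2$.

\begin{assumption}\label{as:normal}
$Z\sim N_d(\mu,\Sigma)$, where $\Sigma$ is positive definite, $\|\Sigma\|\le\kappa$ and $\|\Sigma_{xx}^{-1}\|\le\kappa$.
\end{assumption}

The target is the slope vector $\beta=\Sigma_{xx}^{-1}\Sigma_{xy}$. Since $\beta^\top\Sigma_{xx}\beta\le\Sigma_{yy}$, we have $\|\beta\|\le\kappa$. The mean is unrestricted, and the error variance may be arbitrarily small. Cellwise contamination turns $Z$ into $Z^*$, where
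\[
Z_j^*=(1-B_j)Z_j+B_jW_j,\qquad B_j\sim\text{Bernoulli}(\epsilon_j),\qquad j=1,\dots,d .
\]

\begin{assumption}\label{as:icm}
$Z,B_1,\dots,B_d,W_1,\dots,W_d$ are independent. The distribution $H_j$ of $W_j$ is arbitrary.
\end{assumption}

We call $\xi=(\mu,\Sigma,(\epsilon_j),(H_j))$ a configuration. Its slope vector is $\beta(\xi)$, and $Q_\xi$ is the law of $Z^*$. Let $\M(\epsilon)$ be the set of configurations that satisfy both assumptions and have $\max_j\epsilon_j\le\epsilon$. The data are $n$ independent draws from
\begin{equation}\label{eq:model}
P=(1-\delta)Q_\xi+\delta G,
\end{equation}
where $G$ is an arbitrary distribution on $\mathbb R^d$. The maximum risk of an estimator $\hat\beta$ and the maximum bias of a functional $T$ are
\[
R_n(\hat\beta;\epsilon,\delta)=\sup_{\xi\in\M(\epsilon),\,G}\E\|\hat\beta-\beta(\xi)\|,\qquad
R_\infty(T;\epsilon,\delta)=\sup_{\xi\in\M(\epsilon),\,G}\|T(P)-\beta(\xi)\|.
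\]
Their infima over all estimators and all functionals are denoted by $R_n^*(\epsilon,\delta)$ and $R_\infty^*(\epsilon,\delta)$. Throughout,
\[
1\le p\le n\le\infty,\qquad 0\le\epsilon,\delta\le\tfrac14,\qquad r_n=\sqrt{p/n}+\delta,\qquad r_\infty=\delta .
\]
The letters $c$ and $C$ denote positive constants that depend at most on $\kappa$.

\section{Lower bounds}\label{sec:lower}

\subsection{Least favorable inliers}

Fix $t>0$ with $t\sqrt p\le1/8$. For $w\in\{0,1\}^p$, define a configuration $\xi_w$ as follows. The response is $N(0,1)$ and has no cellwise outliers. Given $Y$, the clean covariates are independent, and
\begin{equation}\label{eq:family}
X_j\mid Y\sim N(\rho_jY,\,1-\rho_j^2),\qquad \epsilon_j=\epsilon w_j,\qquad \rho_j=\frac{t}{1-\epsilon_j},\qquad H_j=N(0,1).
\end{equation}
Every observed column is exactly standard normal. Hence the filter of \citet{leung2016} is eventually switched off, and 3S-regression reduces to a casewise estimator (their Theorem~4.1). Moreover, every observed covariate has correlation $t$ with the response, whatever $w$ is. Changing $w_j$ moves the slopes by about $\epsilon t$, but it moves the distribution by only about $\epsilon t^2$. This discrepancy gives the following theorem.

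\begin{theorem}\label{thm:lower}
Under Assumptions \ref{as:normal} and \ref{as:icm}, $R_n^*(\epsilon,\delta)\ge c\,\psi(r_n,\epsilon)$.
\end{theorem}

The bound remains valid for every central model that contains the one in Assumption~\ref{as:normal}, such as the semiparametric model of \citet{leung2016}.

\subsection{Cellwise versus casewise robustness}

In practice, one estimator has to serve for all values of $\epsilon$ and $\delta$. The next theorem limits what it can achieve.

\begin{theorem}\label{thm:tradeoff}
Under Assumptions \ref{as:normal} and \ref{as:icm}, the following hold for every functional $T$.
\begin{enumerate}[(a)]
\item If $0<\delta\le\epsilon/4$, then
$R_\infty(T;\epsilon,0)+R_\infty(T;0,\delta)\ge\frac34\sqrt{\epsilon\delta}$.
\item Let $\gamma_1,\gamma_2\in[0,\infty)$ be such that $R_\infty(T;\epsilon,\delta)\le\gamma_1\epsilon+\gamma_2\delta$ for all $\epsilon,\delta\in[0,1/4]$. Then $\gamma_2\ge c$, and either $\gamma_1\ge c$ or $\gamma_1\gamma_2\ge c\sqrt p$.
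\end{enumerate}
\end{theorem}

By part (a), a functional whose maximum casewise bias is $O(\delta)$ cannot be Fisher consistent under ICM. By part (b), once the cellwise sensitivity $\gamma_1$ falls below a fixed level, the casewise sensitivity $\gamma_2$ must grow at least like $\sqrt p$.

\section{Minimum distance regression}\label{sec:md}

\subsection{The estimator}

ICM acts on each coordinate separately, so we compare distributions through products of univariate functions. To resist casewise outliers, these products must be bounded uniformly in the dimension.

Let $\omega=\sqrt{\nu/\kappa}$, where $\nu$ is the small absolute constant fixed in Lemma~\ref{lem:key}. Let $\mathcal H$ be the set of tuples $h=(h_1,\dots,h_d)$ of real trigonometric polynomials of degree at most two such that $\sum_j\|h_j\|_\infty^2\le1$. With $i=\sqrt{-1}$, put
\[
f_h(z)=\prod_{j=1}^d\{1+i\,h_j(\omega z_j)\},\qquad\text{so that } |f_h|\le e^{1/2}.
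\]
Writing $Pf=\int f\,dP$, define
\[
D(P,Q)=\sup_{h\in\mathcal H}|Pf_h-Qf_h|+\max_{j}\sup_{x\in\sqrt\kappa\,\mathbb Z}|P(z_j\le x)-Q(z_j\le x)| .
\]
For $\bar\epsilon\le1/4$ and $\lambda\ge0$, let $T_{\bar\epsilon,\lambda}(P)$ be a limit point of $\beta(\xi)$ along a minimizing sequence for
\begin{equation}\label{eq:crit}
D(P,Q_\xi)+\lambda\max_j\epsilon_j,\qquad \xi\in\M(\bar\epsilon).
\end{equation}
The sequence can be drawn from a fixed countable dense set, which permits a measurable choice. For finite $n$, the estimator is this functional evaluated at the empirical distribution $P_n$.

\subsection{Minimax properties}

Theorem~\ref{thm:stab} shows that $D$ controls the slopes. It also shows that the loss of accuracy comes entirely from not knowing the rates $\epsilon_j$.

\begin{theorem}\label{thm:stab}
For all $\xi,\tilde\xi\in\M(1/4)$,
\[
\|\beta(\xi)-\beta(\tilde\xi)\|\le C\,\psi\Big(D(Q_\xi,Q_{\tilde\xi}),\ \max_j|\epsilon_j-\tilde\epsilon_j|\Big).
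\]
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions \ref{as:normal} and \ref{as:icm}, the following hold.
\begin{enumerate}[(a)]
\item $c\,\psi(r_n,\epsilon)\le R_n^*(\epsilon,\delta)\le R_n(T_{\epsilon,0};\epsilon,\delta)\le C\,\psi(r_n,\epsilon)$.
\item For $0<\gamma\le1$, and simultaneously for all $\epsilon,\delta\in[0,1/4]$,
\[
R_n(T_{1/4,\,1};\epsilon,\delta)\le C(\epsilon+r_n),\qquad
R_n(T_{1/4,\,\gamma^2/\sqrt p};\epsilon,\delta)\le C\Big(\gamma\epsilon+\frac{\sqrt p}{\gamma}\,r_n\Big).
\]
\item Suppose that an oracle reports $(B_1,\dots,B_d)$ with each case, the report being arbitrary for casewise outliers. Then the minimax risk lies between $c\,r_n$ and $C\,r_n$.
\end{enumerate}
\end{corollary}

Part (b) shows that Theorem~\ref{thm:tradeoff}(b) describes the attainable pairs $(\gamma_1,\gamma_2)$ up to constants.

\begin{remark}
Fix $\epsilon>0$. With the oracle, the minimax risk tends to zero if and only if $p/n\to0$ and $\delta\to0$. Without it, the conditions become $p^2/n\to0$ and $\delta\sqrt p\to0$. The minimax bias is zero at $\delta=0$, but it is already of order $\epsilon$ at $\delta=\epsilon/\sqrt p$.
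\end{remark}

\section{Models with dependent outlying values}\label{sec:dep}

In the original formulation of \citet{alqallaf2009}, the vector $W=(W_1,\dots,W_d)$ is independent of $(Z,B_1,\dots,B_d)$, but its joint distribution is arbitrary. Let $R_n^{**}(\epsilon,\delta)$ be the minimax risk when Assumption~\ref{as:icm} is relaxed in this way. Cases with two outlying cells then act like casewise outliers at a rate of order $\epsilon^2$, and they are amplified in the same manner.

\begin{theorem}\label{thm:dep}
Under Assumption \ref{as:normal}, there is a constant $C_p$, depending only on $p$ and $\kappa$, such that
\[
c\,\big(r_n+\sqrt{\epsilon r_n}+\epsilon^{3/2}\big)\le R_n^{**}(\epsilon,\delta)\le C_p\,\big(r_n+\sqrt{\epsilon r_n}+\epsilon^{3/2}\big).
\]
\end{theorem}

For fixed $p$ and $\delta=0$, the minimax bias in this model is thus of order $\epsilon^{3/2}$.

\section{Concluding remarks}\label{sec:concl}

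Procedures for cellwise and casewise outliers are commonly assessed on one kind of contamination at a time. In the model studied here, the two separate minimax biases are $0$ and of order $\delta$, while the joint one is of order $\delta+\min\{\epsilon,p^{1/4}\sqrt{\epsilon\delta}\}$. The reason is that inliers attenuate the slopes. Undoing the attenuation requires the contamination rates, and the information about these rates is so weak that a few casewise outliers can erase it.

The results have limitations. The upper bounds use normality and a known $\kappa$, and the error is measured on the scale of the response rather than of the residuals. The lower bound in Theorem~\ref{thm:lower} uses rates that differ between columns. The minimum distance estimator serves to show that the lower bounds are sharp, and we do not give an efficient algorithm for it. The dependence on $p$ in Theorem~\ref{thm:dep} remains open.

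\begin{thebibliography}{99}
\small
\bibitem[Alqallaf et~al.(2009)]{alqallaf2009}
Alqallaf, F., Van Aelst, S., Yohai, V.~J., Zamar, R.~H., 2009. Propagation of outliers in multivariate data. Ann Statist 37, 311--331.

\bibitem[Centofanti et~al.(2026)]{centofanti2026}
Centofanti, F., Hubert, M., Rousseeuw, P.~J., 2026. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

\bibitem[Chen et~al.(2008)]{chen2008}
Chen, X., Hu, Y., Lewbel, A., 2008. Nonparametric identification of regression models containing a misclassified dichotomous regressor without instruments. Econom Lett 100, 381--384.

\bibitem[Diakonikolas et~al.(2025)]{diakonikolas2025}
Diakonikolas, I., Diakonikolas, J., Kane, D.~M., Lee, J.~C.~H., Pittas, T., 2025. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

\bibitem[Donoho and Liu(1988)]{donoho1988}
Donoho, D.~L., Liu, R.~C., 1988. The ``automatic'' robustness of minimum distance functionals. Ann Statist 16, 552--586.

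\bibitem[Gadat et~al.(2020)]{gadat2020}
Gadat, S., Kahn, J., Marteau, C., Maugis-Rabusseau, C., 2020. Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. Ann Inst H Poincar\'e Probab Statist 56, 1391--1418.

\bibitem[Gao(2020)]{gao2020}
Gao, C., 2020. Robust regression via multivariate regression depth. Bernoulli 26, 1139--1170.

\bibitem[He and Simpson(1993)]{he1993}
He, X., Simpson, D.~G., 1993. Lower bounds for contamination bias: globally minimax versus locally linear estimation. Ann Statist 21, 314--337.

\bibitem[Janson(1997)]{janson1997}
Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

\bibitem[Leung et~al.(2016)]{leung2016}
Leung, A., Zhang, H., Zamar, R.~H., 2016. Robust regression estimation and inference in the presence of cellwise and casewise contamination. Comput Statist Data Anal 99, 1--11. arXiv:1509.02564.

\bibitem[Loh and Tan(2018)]{loh2018}
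Loh, P.-L., Tan, X.~L., 2018. High-dimensional robust precision matrix estimation: cellwise corruption under $\epsilon$-contamination. Electron J Stat 12, 1429--1467.

\bibitem[Lounici and Pacreau(2023)]{lounici2023}
Lounici, K., Pacreau, G., 2023. Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752.

\bibitem[Raymaekers and Rousseeuw(2026)]{raymaekers2026}
Raymaekers, J., Rousseeuw, P.~J., 2026. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.

\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B., 2009. Introduction to Nonparametric Estimation. Springer.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

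Write $|w-w'|$ for the Hamming distance and $\mathrm{KL}$ for the Kullback--Leibler divergence. We use two standard reductions.

\begin{enumerate}[(F1)]
\item Let $Q_\xi$ and $Q_{\tilde\xi}$ have densities $q$ and $\tilde q$ and total variation distance $v\le\delta$. The density $\max(q,\tilde q)/(1+v)$ is then of the form \eqref{eq:model} for both configurations. Hence $R_n^*\ge\|\beta(\xi)-\beta(\tilde\xi)\|/2$ for all $n\le\infty$.

\item Let $n<\infty$. Suppose that $\|\beta(\xi_w)-\beta(\xi_{w'})\|\ge a|w-w'|^{1/2}$ for all $w,w'$, and that $n\,\mathrm{KL}(Q_{\xi_w},Q_{\xi_{w'}})\le1/2$ whenever $|w-w'|=1$. Then $R_n^*\ge a\sqrt p/8$. Indeed, if $\beta(\xi_{\hat w})$ is the member of the family closest to $\hat\beta$, then $\|\hat\beta-\beta(\xi_w)\|\ge a|\hat w-w|/(2\sqrt p)$. Assouad's lemma \citep[Theorem 2.12]{tsybakov2009} gives $\max_w\E|\hat w-w|\ge p/4$.
\end{enumerate}

\emph{Separation of the slopes.} In \eqref{eq:family} we have $\|\rho\|\le1/6$, $\Sigma_{xy}=\rho$ and $\Sigma_{xx}=I+\rho\rho^\top-\diag(\rho_j^2)$. Thus $\|\Sigma_{xx}-I\|\le1/36$, $\|\Sigma-I\|\le1/2$ and $\|\beta\|\le1/5$, so Assumption~\ref{as:normal} holds. For two such vectors $\rho$ and $\rho'$,
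\[
\rho-\rho'=\Sigma_{xx}(\beta-\beta')+(\Sigma_{xx}-\Sigma_{xx}')\beta',\qquad \|\Sigma_{xx}-\Sigma'_{xx}\|\le\tfrac23\|\rho-\rho'\| .
\]
It follows that $\|\beta-\beta'\|\ge\|\rho-\rho'\|/2$, and so
\begin{equation}\label{eq:sep}
\|\beta(\xi_w)-\beta(\xi_{w'})\|\ge\tfrac12\,\epsilon t\,|w-w'|^{1/2}.
\end{equation}

\emph{Closeness of the distributions.} For a scalar $\rho$, let $\phi_\rho$ be the bivariate normal density with standard marginals and correlation $\rho$. Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. Mehler's formula and hypercontractivity \citep[Chapters 4 and 5]{janson1997} state that
\[
\frac{\phi_\rho}{\phi_0}(x,y)=\sum_{k\ge0}\rho^k\,\mathrm{He}_k(x)\mathrm{He}_k(y),\qquad \|\mathrm{He}_k\|_4\le3^{k/2},
\]
where the norms refer to the standard normal law. The density of $Q_{\xi_w}$ relative to $N_d(0,I)$ is $\prod_jq_{w_j}(x_j,y)$, with
\[
q_0=\phi_t/\phi_0,\qquad q_1=\epsilon+(1-\epsilon)\phi_{t/(1-\epsilon)}/\phi_0 .
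\]
The terms $k=0,1$ cancel in $q_1-q_0$. Since $(1-\epsilon)^{1-k}-1\le k\epsilon(4/3)^k$ and $4t\le1/2$,
\[
\|q_1-q_0\|_4\le\sum_{k\ge2}\{(1-\epsilon)^{1-k}-1\}(3t)^k\le\epsilon\sum_{k\ge2}k(4t)^k\le C\epsilon t^2 .
\]
For $0\le\rho\le1/6$ we have $\phi_\rho/\phi_0\ge\exp\{-(x^2+y^2)/10\}$, so $\|1/q_0\|_2$ and $\|1/q_1\|_2$ are bounded. By the Cauchy--Schwarz inequality, both $\chi^2$ divergences between $q_0\phi_0$ and $q_1\phi_0$ are at most $C\epsilon^2t^4$. The observed covariates are independent given $Y$, so the Kullback--Leibler divergences add:
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_{\xi_w},Q_{\xi_{w'}})\le C\epsilon^2t^4\,|w-w'| .
\end{equation}

\emph{Choice of $t$.} Let $\epsilon>0$. For $n<\infty$, take $t^2=c\min\{1/p,\,1/(\epsilon\sqrt n)\}$. Then \eqref{eq:sep}, \eqref{eq:kl} and (F2) give
\[
R_n^*\ge c\min\{\epsilon,\ p^{1/4}(\epsilon\sqrt{p/n})^{1/2}\}.
\]
For $\delta>0$, take $t^2=c\min\{1/p,\,\delta/(\epsilon\sqrt p)\}$ and compare $w=(0,\dots,0)$ with $w'=(1,\dots,1)$. By Pinsker's inequality, the total variation distance is at most $C\epsilon t^2\sqrt p\le\delta$. Hence (F1) gives
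\[
R_n^*\ge c\min\{\epsilon,\ p^{1/4}\sqrt{\epsilon\delta}\}.
\]

Finally, consider the uncontaminated family with $\epsilon_j=0$ and $\rho_j=tw_j$. It satisfies \eqref{eq:sep} with $t$ in place of $\epsilon t$, and \eqref{eq:kl} with $t^2$ in place of $\epsilon^2t^4$. The choices $t=c/\sqrt n$ and $t=c\delta/\sqrt p$ give $R_n^*\ge c\sqrt{p/n}$ and $R_n^*\ge c\delta$. The sum of the four lower bounds is at least $c\,\psi(r_n,\epsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:tradeoff}}

(a) Let $\rho=\sqrt{\delta/\epsilon}\le1/2$, and let $(X_1,Y)$ have density $\phi_\rho$ and covariance matrix $\Sigma_\rho$. The other covariates are independent standard normals and play no role. Replace $X_1$ by an independent $N(0,1)$ draw with probability $\epsilon$. By the arithmetic--geometric mean inequality, the resulting density satisfies
\[
q=(1-\epsilon)\phi_\rho+\epsilon\phi_0\ \ge\ \phi_\rho^{1-\epsilon}\phi_0^{\epsilon}=m\,\phi_* .
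\]
Here $\phi_*$ is the centered normal density with precision matrix
\[
(1-\epsilon)\Sigma_\rho^{-1}+\epsilon I=\frac1{1-\rho^2}\begin{pmatrix}1-\epsilon\rho^2&-(1-\epsilon)\rho\\-(1-\epsilon)\rho&1-\epsilon\rho^2\end{pmatrix},
\]
whose determinant is $(1-\epsilon^2\rho^2)/(1-\rho^2)$. Therefore
\[
m=(1-\rho^2)^{\epsilon/2}(1-\epsilon^2\rho^2)^{-1/2}\ge1-\epsilon\rho^2=1-\delta .
\]
Both covariance matrices have eigenvalues in $[1/2,3/2]$, so Assumption~\ref{as:normal} holds. Thus $q$ is a purely cellwise contamination of $\phi_\rho$ and also a purely casewise contamination of $\phi_*$. The two slopes differ by
\[
\rho-\frac{(1-\epsilon)\rho}{1-\epsilon\rho^2}=\frac{\epsilon\rho(1-\rho^2)}{1-\epsilon\rho^2}\ge\tfrac34\sqrt{\epsilon\delta},
\]
and the triangle inequality finishes the proof.

(b) Let $c_0$ be the constant in Theorem~\ref{thm:lower}. Taking $\epsilon=0$ gives $\gamma_2\ge c_0$. Taking $\epsilon=1/4$ and $\delta=\epsilon u^2/\sqrt p$ gives
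\[
c_0u\le\gamma_1+\gamma_2u^2/\sqrt p,\qquad 0<u\le1 .
\]
Small values of $u$ show that $\gamma_1>0$. If $\gamma_1\le c_0/2$, then $u=2\gamma_1/c_0$ yields $\gamma_1\gamma_2\ge c_0^2\sqrt p/4$. \qed

\subsection{Proof of Theorem \ref{thm:stab}}

Write $Q=Q_\xi$, $\tilde Q=Q_{\tilde\xi}$, $r=D(Q,\tilde Q)$ and $\eta=\max_j|\epsilon_j-\tilde\epsilon_j|$. Since the slopes are bounded, we may assume that $r\le1/4$.

It follows that $|\tilde\mu_j-\mu_j|\le3\sqrt\kappa$ for all $j$. Otherwise some point of $\sqrt\kappa\,\mathbb Z$ would lie between the two means, at distance at least $\sqrt\kappa$ from each. At that point the marginal distribution functions would differ by at least $\frac32\Phi(1)-1>1/4$.

From now on we use only the first term of $D$, which is invariant under a common translation. We apply the map $z\mapsto\omega(z-\mu)$ to both configurations, which leaves the slopes unchanged. In the new units,
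\[
f_h(z)=\prod_j\{1+ih_j(z_j)\},\qquad \mu=0,\qquad |\tilde\mu_j|\le3\sqrt\nu,\qquad \|\Sigma\|,\|\tilde\Sigma\|\le\nu .
\]
Let $\Omega$ be $\Sigma$ with its diagonal set to zero. Put $\theta_j=1-\epsilon_j$ and $A_{jk}=\theta_j\theta_k\Omega_{jk}$, and define $\tilde\Omega,\tilde\theta_j,\tilde A$ likewise. Since $\Omega$ is a difference of two positive semidefinite matrices of norm at most $\nu$, we have $\|A\|\le\nu$, and similarly $\|\tilde A\|\le\nu$. Further, set
\begin{gather*}
\tau_j=\log(\theta_j/\tilde\theta_j),\qquad v_j=\tilde\Sigma_{jj}-\Sigma_{jj},\qquad M=\diag(\tilde\mu_j),\qquad V=\diag(v_j),\\
E_{jk}=(\tau_j+\tau_k)A_{jk}^2,\qquad S_{jkl}=\tau_jA_{jk}A_{jl}\,1(k\ne l).
\end{gather*}
Note that $|\tau_j|\le\min\{\log(4/3),\,4\eta/3\}$.

For a three-way array $R$, let $\|R\|$ be the supremum of $|R(x,y,z)|=|\sum R_{jkl}x_jy_kz_l|$ over complex unit vectors. If $R$ is real, restricting to real vectors loses at most a factor 8. We use three elementary rules.
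\begin{enumerate}[(N1)]
\item Multiplying the entries of a matrix or array by a function $w_j$ of one index multiplies its norm by at most $\max_j|w_j|$.
\item Multiplying the entries of $R$ by those of a matrix $(L_{jk})$ multiplies its norm by at most $\|L\|$. Indeed, splitting the sum according to $k$ bounds the new form by
\[
\|R\|\sum_k|y_k|\Big(\sum_j|x_jL_{jk}|^2\Big)^{1/2}\le\|R\|\,\|L\| .
\]
The same holds for any pair of indices. In particular, the factor $1(j\ne l)=1-I_{jl}$ at most doubles the norm.
\item The array $(E_{jk}A_{kl})$ has norm at most $\|E\|\,\|A\|$, because $|(Az)_k|\le\|A\|$ for unit $z$.
\end{enumerate}

The proof rests on two lemmas. The first identifies quantities that $D$ controls linearly.

\begin{lemma}\label{lem:key}
If $\nu$ is a sufficiently small absolute constant, then
\[
\Delta:=\|\tilde A-A\|+\|MA\|+\|VA\|+\|E\|+\|S\|\le Cr .
\]
\end{lemma}

\begin{proof}
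Let $\nu\le1/10$. All constants in this proof are absolute; in particular, they do not depend on $\nu$ or $d$. The letters $s,t,u$ range over $\{\pm1,\pm2\}$.

\medskip\noindent\emph{Step 1: a Gaussian representation.}
Let $b=(b_{js})$ satisfy $b_{j,-s}=\overline{b_{js}}$ and $\|b\|\le1/100$, and write $b_j=(b_{js})_s$. Put
\[
h_j(x)=b_{j0}+\sum_sb_{js}e^{isx},
\]
with $b_{j0}$ chosen so that $Qh_j=0$. Then $\|h_j\|_\infty\le4\|b_j\|$, so $h\in\mathcal H$.

Let $\varphi_j$ be the characteristic function of $Z_j$, and let $\pi_{js}=i\theta_j\varphi_j(s)b_{js}$. Given $Z$, the factors of $f_h(Z^*)$ are independent, with means
\[
1+iQh_j+\sum_s\pi_{js}\{e^{isZ_j}/\varphi_j(s)-1\}.
\]
Now let $U\sim N_d(0,2\nu I+\Omega)$ and $e_j(x)=\exp(ixU_j+\nu x^2)$. For every index set $\mathcal I$,
\begin{equation}\label{eq:mom}
\E\prod_{j\in\mathcal I}e_j(x_j)=\exp\Big(-\sum_{j<k;\ j,k\in\mathcal I}x_jx_k\Omega_{jk}\Big),
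\end{equation}
and the variables $e^{ix_jZ_j}/\varphi_j(x_j)$ satisfy the same identity. Define
\[
g_j=\sum_s\pi_{js}\{e_j(s)-1\},\qquad \Pi=\prod_j(1+g_j),\qquad F=\E\,\Pi .
\]
Expanding the products shows that $Qf_h=F(b)$. With the same $h$, and with $\tilde g_j,\tilde\Pi,\tilde F$ built from $\tilde\xi$, we get
\begin{equation}\label{eq:Qtilde}
\tilde Qf_h=\E\prod_j(1+i\alpha_j+\tilde g_j),\qquad \alpha_j=\tilde Qh_j .
\end{equation}

\medskip\noindent\emph{Step 2: bounds and derivatives.}
We regard $F$ as a function of arbitrary $(\pi,\Omega)$, subject to $|\pi_{js}|\le|b_{js}|$ and to $\Omega$ being real and symmetric with zero diagonal and $\|\Omega\|\le2\nu$. In this range $|g_j|\le6\|b_j\|\le1/2$.

The sum $\sum_jg_j$ has mean zero and is a $C$-Lipschitz function of $U$, whose covariance matrix has norm at most $4\nu$. By Gaussian concentration, its real and imaginary parts are sub-Gaussian with variance proxy $C\nu$. Also $|\log\Pi-\sum_jg_j|\le\sum_j|g_j|^2$. The last sum is bounded by $C$, and its $L^4$ norm is at most $\sum_j\|g_j\|_8^2\le C\nu$. From $|e^z-1|\le|z|e^{|z|}$ and the Cauchy--Schwarz inequality,
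\begin{equation}\label{eq:Pi}
\E|\Pi-1|^2\le C\nu .
\end{equation}

For $|x|\le2$ put $\zeta_j(x)=e_j(x)/(1+g_j)$. Then $|\zeta_j(x)|\le4$ and $\E|\zeta_j(x)-1|^2\le C\nu$. Define
\[
J_j(x)=\E[\Pi\,\zeta_j(x)],\qquad J_{jk}(x_1,x_2)=\E[\Pi\,\zeta_j(x_1)\zeta_k(x_2)],
\]
and define $J_{jkl}(x_1,x_2,x_3)$ in the same way. Let $\circ$ denote the entrywise product. For fixed arguments in $[-2,2]$ and every matrix or three-way array $R$,
\begin{equation}\label{eq:J}
\|R\circ J-R\|\le C\sqrt\nu\,\|R\| .
\end{equation}
To see this, write
\[
(R\circ J)(y_1,y_2,y_3)=\E\big[\Pi\,R\big(y_1\circ\zeta(x_1),\,y_2\circ\zeta(x_2),\,y_3\circ\zeta(x_3)\big)\big].
\]
Then replace $\Pi$ and the three factors $\zeta$ by 1 in turn, using \eqref{eq:Pi} and $\E\|y\circ\zeta-y\|^2\le C\nu\|y\|^2$. The matrix case is the same.

Expand the products into monomials in the $e_j$ and differentiate \eqref{eq:mom}. For $j\ne k$, with $\Omega_{jk}=\Omega_{kj}$ treated as one variable, this gives
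\begin{gather}
\frac{\partial F}{\partial\pi_{js}}=J_j(s)-J_j(0),\qquad
\frac{\partial F}{\partial\Omega_{jk}}=-\sum_{s,t}st\,\pi_{js}\pi_{kt}J_{jk}(s,t),\label{eq:d1}\\
J_j'(x)=-\sum_{k,t}t\,\Omega_{jk}\pi_{kt}J_{jk}(x,t),\label{eq:d2}\\
\frac{\partial J_{jk}(x_1,x_2)}{\partial x_1}=-x_2\Omega_{jk}J_{jk}(x_1,x_2)-\sum_{l\ne j,k}\sum_uu\,\Omega_{jl}\pi_{lu}J_{jkl}(x_1,x_2,u).\label{eq:d3}
\end{gather}

\medskip\noindent\emph{Step 3: interpolation.}
The pair $(\pi,\Omega)$ is determined by $(\varphi,\theta,A)$. We change these to $(\tilde\varphi,\tilde\theta,\tilde A)$ one at a time, along paths indexed by $z\in[0,1]$. On all three paths $|\pi_{js}|\le|b_{js}|$, $\|\Omega\|\le16\nu/9$ and $\varphi_j(s)=1+O(\sqrt\nu)$, so Step~2 applies.

We write $\approx$ for equality up to $O(\sqrt\nu\,\Delta)$. In a form whose coefficient array has norm $O(\Delta)$, the factors $J$ and $\varphi$ may be replaced by 1 at this cost, by \eqref{eq:J} and (N1). Unlabeled sums run over all indices and frequencies.

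\smallskip
(i) \emph{Means and variances.} Use the path $\varphi_j(s)e^{z\ell_j(s)}$, where $\ell_j(s)=is\tilde\mu_j-s^2v_j/2$. By \eqref{eq:d1} and \eqref{eq:d2},
\[
\frac{dF}{dz}=-\sum st\,\ell_j(s)\Omega_{jk}\pi_{js}\pi_{kt}\int_0^1J_{jk}(ys,t)\,dy\approx\sum st\,\ell_j(s)A_{jk}b_{js}b_{kt}.
\]

(ii) \emph{Rates.} Use $\theta_j(z)=\theta_je^{-z\tau_j}$ with $A$ fixed. Then $d\pi_{js}/dz=-\tau_j\pi_{js}$ and $d\Omega_{jk}/dz=(\tau_j+\tau_k)\Omega_{jk}$. By \eqref{eq:d1} and \eqref{eq:d2},
\[
\frac{dF}{dz}=\sum\tau_j\pi_{js}\{sJ_j'(s)-J_j(s)+J_j(0)\}=\sum\tau_j\pi_{js}s^2\int_0^1yJ_j''(ys)\,dy .
\]
By \eqref{eq:d3}, this equals $I_2+I_3$, where
\begin{align*}
I_2&=\sum s^2t^2\,\Omega_{jk}^2\pi_{js}\pi_{kt}\int_0^1y\,\tau_jJ_{jk}(ys,t)\,dy,\\
I_3&=\sum s^2tu\,\tau_j\Omega_{jk}\Omega_{jl}1(k\ne l)\,\pi_{js}\pi_{kt}\pi_{lu}\int_0^1yJ_{jkl}(ys,t,u)\,dy\\
&\approx-\frac i2\sum s^2tu\,\frac{S_{jkl}}{\theta_j(z)}\,b_{js}b_{kt}b_{lu}.
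\end{align*}
The term $I_2$ needs more care, since $\Delta$ controls the matrix $(\tau_jA_{jk}^2)$ only after symmetrization. Averaging $I_2$ with the expression obtained by exchanging $(j,s)$ and $(k,t)$, we may replace $\tau_jJ_{jk}(ys,t)$ by
\begin{equation}\label{eq:sym}
\tfrac12(\tau_j+\tau_k)J_{jk}(s,yt)-\tfrac12\tau_j\{J_{jk}(s,yt)-J_{jk}(ys,t)\}.
\end{equation}
Differentiate $J_{jk}$ along the hyperbola $x\mapsto(xs,yt/x)$, $y\le x\le1$. The two contributions from the first term of \eqref{eq:d3} cancel, so the difference in braces equals
\[
\int_y^1\sum_{l\ne j,k}\sum_uu\,\pi_{lu}\Big(\frac{yt}{x^2}\,\Omega_{kl}-s\,\Omega_{jl}\Big)J_{jkl}(xs,yt/x,u)\,dx .
\]
Here $\int_y^1yx^{-2}dx\le1$, and the arguments of $J$ stay in $[-2,2]$. Up to bounded one-index factors, the coefficient arrays that this produces in $I_2$ are
\begin{align*}
\tau_jA_{jk}^2A_{jl}1(l\ne k)&=A_{jk}S_{jkl},\\
\tau_jA_{jk}^2A_{kl}1(l\ne j)&=E_{jk}A_{kl}1(l\ne j)-A_{jk}S_{kjl}.
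\end{align*}
By (N2) and (N3), both have norm at most $3\nu\Delta$. By \eqref{eq:J}, the second term of \eqref{eq:sym} therefore contributes $O(\nu\Delta)$, and
\[
I_2\approx-\frac14\sum s^2t^2\,\frac{E_{jk}}{\theta_j(z)\theta_k(z)}\,b_{js}b_{kt}.
\]

(iii) \emph{Attenuated covariances.} Use $A+z(\tilde A-A)$. By \eqref{eq:d1},
\[
\frac{dF}{dz}\approx\frac12\sum st\,(\tilde A-A)_{jk}b_{js}b_{kt}.
\]

Now integrate over $z$ and add the three contributions. For $m=1,2,3$, let $a_m\in\mathbb R^d$ have entries $h_j^{(m)}(0)=\sum_s(is)^mb_{js}$. We obtain
\begin{equation}\label{eq:FK}
\tilde F(b)-F(b)\approx-K(b),
\end{equation}
where
\begin{gather*}
K(b)=\tfrac12a_1^\top(\tilde A-A)a_1+a_2^\top MAa_1+\tfrac12a_3^\top VAa_1+\tfrac14a_2^\top E^*a_2+\tfrac i2S^*(a_2,a_1,a_1),\\
E^*_{jk}=E_{jk}\int_0^1\frac{dz}{\theta_j(z)\theta_k(z)},\qquad S^*_{jkl}=S_{jkl}\int_0^1\frac{dz}{\theta_j(z)} .
\end{gather*}

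\medskip\noindent\emph{Step 4: $K$ has size $\Delta$.}
By (N1), $|K(b)|\le C\Delta$ and $\|S^*\|\ge\|S\|$. Moreover,
\[
\theta_j\theta_kE^*_{jk}=E_{jk}\sum_{m\ge0}\frac{(\tau_j+\tau_k)^m}{(m+1)!}.
\]
Entrywise multiplication by $\tau_j+\tau_k$ multiplies a norm by at most $2\log(4/3)<0.6$, and $\sum_{m\ge1}0.6^m/(m+1)!<1/2$. Hence $\|E^*\|\ge\|E\|/2$.

The map from $b_j$ to the first four derivatives of $h_j$ at zero is a fixed real-linear bijection onto $\mathbb R^4$. So, as $b$ ranges over $\|b\|\le1/200$, the triple $(a_1,a_2,a_3)$ covers a product of three balls whose radius is an absolute constant. If we replace $a_m$ by $x_ma_m$, with $x_m\in[-1,1]$, the five terms of $K$ become the coefficients of five distinct monomials in $(x_1,x_2,x_3)$. Each term is therefore at most $C\sup|K|$ in modulus. Since $\tilde A-A$ and $E^*$ are symmetric, and $S^*$ is symmetric in its last two indices, it follows that
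\begin{equation}\label{eq:Klow}
\sup_{\|b\|\le1/200}|K(b)|\ge c\Delta .
\end{equation}

\medskip\noindent\emph{Step 5: removal of the outlier distributions.}
Test functions with a single nontrivial factor show that $|\alpha_j|\le r\|h_j\|_\infty\le4r\|b_j\|$. Hence
\[
1+i\alpha_j+\tilde g_j=e^{i\alpha_j}(1+\tilde g_j)\{1+O(r\|b_j\|^2)\}.
\]
By \eqref{eq:Qtilde} and \eqref{eq:Pi}, $\tilde Qf_h=e^{i\alpha(b)}\tilde F(b)+O(r)$, where $\alpha(b)=\sum_j\alpha_j$ is real and linear in $b$. As $|Qf_h-\tilde Qf_h|\le r$, we get $F(b)=e^{i\alpha(b)}\tilde F(b)+O(r)$.

Because $2\alpha(b)+\alpha(-2b)=0$, it follows that, for $\|b\|\le1/200$,
\[
F(b)^2F(-2b)-\tilde F(b)^2\tilde F(-2b)=O(r).
\]
All the factors are $1+O(\sqrt\nu)$, so by \eqref{eq:FK} the left side is $\approx2K(b)+K(-2b)$. The real part of $K$ is quadratic in $b$ and its imaginary part is cubic, so $2K(b)+K(-2b)=6\overline{K(b)}$. With \eqref{eq:Klow}, this gives
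\[
c\Delta\le Cr+C\sqrt\nu\,\Delta .
\]
Fixing $\nu$ so that $C\sqrt\nu\le c/2$ proves the lemma.
\end{proof}

Let $\Gamma=\diag(\tau_j)$ and $N=\Gamma A+A\Gamma$, so that $N_{jk}=(\tau_j+\tau_k)A_{jk}$. This matrix measures the error in undoing the attenuation. It is linear in $A$, whereas $E$ and $S$ are quadratic. The second lemma connects them by two standard devices, non-backtracking paths and decoupling by random partitions.

\begin{lemma}\label{lem:nb}
$\|N\|^2\le70\,\varrho$, where $\varrho=\sqrt d\,\|\Gamma\|\,(\|E\|+\|S\|)$.
\end{lemma}

\begin{proof}
For each $j$,
\begin{equation}\label{eq:row}
\sum_kN_{jk}^2=\sum_k(\tau_j+\tau_k)E_{jk}\le2\|\Gamma\|\sqrt d\,\|E\|\le2\varrho .
\end{equation}
Let $\Lambda_1,\Lambda_2$ be diagonal matrices of zeros and ones, and write $\bar\Lambda=I-\Lambda$. The vectors $\Lambda_1x$ and $\bar\Lambda_1y$ have disjoint supports, so
\[
x^\top\Lambda_1A\,\diag(w)\,\Gamma A\bar\Lambda_1y=S(w,\Lambda_1x,\bar\Lambda_1y).
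\]
Apply this with $\diag(w)=\Lambda_2$ and with $\diag(w)=\Gamma\Lambda_2$. Since diagonal matrices commute,
\begin{equation}\label{eq:star}
\|\Lambda_1N\Lambda_2\Gamma A\bar\Lambda_1\|\le2\varrho .
\end{equation}

Define $N^{(3)}_{jm}=\sum_{k,l}N_{jk}N_{kl}N_{lm}1(j\ne l)1(k\ne m)$. If the diagonal entries of $\Lambda_1$ and $\Lambda_2$ are independent fair coin flips, then
\[
N^{(3)}=16\,\E[\Lambda_1N\Lambda_2N\bar\Lambda_1N\bar\Lambda_2].
\]
Substituting $\Gamma A+A\Gamma$ for the middle factor $N$ turns the product into
\[
(\Lambda_1N\Lambda_2\Gamma A\bar\Lambda_1)\,N\bar\Lambda_2+\Lambda_1N\,(\bar\Lambda_2N\bar\Lambda_1\Gamma A\Lambda_2)^\top .
\]
Both brackets are covered by \eqref{eq:star}, so $\|N^{(3)}\|\le64\varrho\|N\|$.

Let $N_0$ be the diagonal part of $N^2$. By inclusion and exclusion,
\[
N^3=N^{(3)}+N_0N+NN_0-N\circ N\circ N .
\]
By \eqref{eq:row}, each of the last three terms has norm at most $2\varrho\|N\|$; for the last one, use its absolute row sums. As $N$ is symmetric, $\|N\|^3=\|N^3\|\le70\varrho\|N\|$.
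\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:stab}]
The two lemmas and the bound $\|N\|\le2\|\Gamma\|\,\|A\|$ give
\[
\|N\|\le C\min\{\eta,\ p^{1/4}\sqrt{\eta r}\}.
\]
With $\Theta(z)=\diag(\theta_j(z))$,
\[
\tilde\Omega-\Omega=\Theta(1)^{-1}(\tilde A-A)\Theta(1)^{-1}+\int_0^1\Theta(z)^{-1}N\,\Theta(z)^{-1}dz .
\]
Hence $\|\tilde\Omega-\Omega\|\le C\psi(r,\eta)$. Also $\|V\Omega\|\le2\|VA\|\le Cr$.

We have no comparable bound on $V$ itself, but none is needed. Let $y=(-\beta^\top,1)^\top$. The first $p$ coordinates of $\Sigma y$ vanish, so $y_j=-(\Omega y)_j/\Sigma_{jj}$ for $j\le p$. Therefore, for $j\le p$,
\[
\{\tilde\Sigma_{xx}(\tilde\beta-\beta)\}_j=\{(\tilde\Sigma-\Sigma)y\}_j=\{(\tilde\Omega-\Omega)y\}_j-\frac{(V\Omega y)_j}{\Sigma_{jj}} .
\]
By Assumption~\ref{as:normal}, the quantities $\|y\|$, $1/\Sigma_{jj}$ for $j\le p$, and $\|\tilde\Sigma_{xx}^{-1}\|$ are bounded in terms of $\kappa$. Thus $\|\tilde\beta-\beta\|\le C\psi(r,\eta)$.
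\end{proof}

\subsection{Proof of Corollary \ref{cor:main}}

We first bound the sampling error of the distance.

\begin{lemma}\label{lem:emp}
For every distribution $P$ on $\mathbb R^d$, $\E D(P_n,P)\le C\sqrt{d/n}$.
\end{lemma}

\begin{proof}
For the second term of $D$, bound the maximum over $j$ by the Euclidean norm and apply the Dvoretzky--Kiefer--Wolfowitz inequality to each column.

For the first term, put $\chi_1(x)=\frac12\log(1+x^2)$, $\chi_2(x)=\arctan x$ and $u_{k,h}(z)=\sum_j\chi_k(h_j(\omega z_j))$. Then $f_h=\exp(u_{1,h}+iu_{2,h})$ with $0\le u_{1,h}\le1/2$. So the real and imaginary parts of $f_h-1$ are $e^{1/2}$-Lipschitz functions of $(u_{1,h},u_{2,h})$, and they vanish at $h=0$. Let $z_1,\dots,z_n$ be the sample and let $\varepsilon_1,\dots,\varepsilon_n$ be independent standard normals. Gaussian symmetrization and the Sudakov--Fernique inequality \citep[Chapters 6 and 7]{vershynin2018} give
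\[
\E\sup_h|P_nf_h-Pf_h|\le\frac Cn\sum_{k=1}^2\E\sup_h\Big|\sum_{m=1}^n\varepsilon_mu_{k,h}(z_m)\Big| .
\]
Since $\sum_j\|h_j\|_\infty^2\le1$, each supremum on the right is at most $(\sum_jL_{jk}^2)^{1/2}$, where
\[
L_{jk}=\sup_{0<a\le1,\ \|g\|_\infty=1}\Big|\sum_{m=1}^n\varepsilon_m\frac{\chi_k(a\,g(\omega z_{mj}))}{a}\Big|
\]
and $g$ ranges over the real trigonometric polynomials of degree at most two. The function $\chi_k(ag)/a=g\int_0^1\chi_k'(yag)\,dy$ is bounded and, in the supremum norm, Lipschitz in $(a,g)$. This parameter ranges over a bounded subset of a six-dimensional space. Dudley's entropy bound \citep[Section 8.1]{vershynin2018} therefore gives $\E L_{jk}^2\le Cn$, and the lemma follows.
\end{proof}

Let $\xi\in\M(\epsilon)$ be the true configuration, and put $\hat r=D(P_n,Q_\xi)$, with $P_\infty=P$. The distance $D$ is at most five times the total variation distance. Hence $\hat r\le D(P_n,P)+5\delta$, and $\E\hat r\le Cr_n$ by Lemma~\ref{lem:emp}. Below, $\tilde\xi$ runs along a minimizing sequence. The inequalities hold up to terms that vanish in the limit, which is enough because $\psi$ is continuous.

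(a) For $T_{\epsilon,0}$ we have $D(Q_{\tilde\xi},Q_\xi)\le2\hat r$ and $\max_j|\tilde\epsilon_j-\epsilon_j|\le\epsilon$. By Theorem~\ref{thm:stab}, the error is at most $C\psi(2\hat r,\epsilon)$. Since $\psi$ is concave in its first argument, Jensen's inequality gives the upper bound. The lower bound is Theorem~\ref{thm:lower}.

(b) Put $u=\hat r+\lambda\epsilon$. The criterion \eqref{eq:crit} is at most $u$ at $\xi$, and hence at $\tilde\xi$. Thus $D(Q_{\tilde\xi},Q_\xi)\le2u$, and all the rates $\epsilon_j,\tilde\epsilon_j$ lie in $[0,u/\lambda]$. The error is at most
\[
C\psi(2u,u/\lambda)\le Cu\,\big(1+\min\{\lambda^{-1},\ p^{1/4}\lambda^{-1/2}\}\big).
\]
Substitute $\lambda=1$ or $\lambda=\gamma^2/\sqrt p$, and take expectations.

(c) Let $\hat\epsilon_j$ be the proportion of cells flagged by the oracle in column $j$. Then $\E\max_j|\hat\epsilon_j-\epsilon_j|\le\delta+\sqrt{d/n}$. Minimize $D(P_n,Q_{\tilde\xi})+\max_j|\tilde\epsilon_j-\hat\epsilon_j|$ over $\M(1/4)$. With $u=\hat r+\max_j|\hat\epsilon_j-\epsilon_j|$, Theorem~\ref{thm:stab} bounds the error by $C\psi(2u,2u)\le Cu$, and $\E u\le Cr_n$. The lower bound $c\,r_n$ in the proof of Theorem~\ref{thm:lower} used only configurations with all $\epsilon_j=0$. For these, the oracle may report $B=0$ in every case, so that bound still applies. \qed

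\subsection{Proof of Theorem \ref{thm:dep}}

\emph{Upper bound.} Replacing the law of $W$ by the product of its marginals affects only the cases with at least two outlying cells. It therefore changes the law of $Z^*$ by at most $d^2\epsilon^2/2$ in total variation. The proof of Corollary~\ref{cor:main}(a) then applies with $\E\hat r\le C(r_n+d^2\epsilon^2)$, and it gives the stated bound.

\emph{Lower bound.} If $\epsilon\le r_n$, then $\sqrt{\epsilon r_n}\le r_n$, and otherwise $\sqrt{\epsilon r_n}\le\epsilon$. In both cases Theorem~\ref{thm:lower} gives $R_n^{**}\ge c(r_n+\sqrt{\epsilon r_n})$. It remains to find, for $\epsilon>0$, two configurations with the same observed law whose slopes differ by $c\,\epsilon^{3/2}$. We work with $(X_1,Y)$ and take the other covariates to be clean, independent standard normals.

Suppose that $(X_1,Y)$ has density $\phi_\rho$, that both cells have rate $e$, and that the pair of outlying values has density $H$ with both marginals equal to $k$. The observed marginals are then $\bar q=(1-e)\phi+ek$, where $\phi$ is the $N(0,1)$ density. The observed joint density is
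\begin{equation}\label{eq:biv}
\bar q\otimes\bar q+(1-e)^2(\phi_\rho-\phi_0)+e^2(H-k\otimes k).
\end{equation}
Take $e=\epsilon$, $\tilde e=\epsilon/2$, $\rho=t/(1-e)^2$ and $\tilde\rho=t/(1-\tilde e)^2$, with $0<t\le1/8$. Put
\[
u=(1-\tilde e)^2(\phi_{\tilde\rho}-\phi_0)-(1-e)^2(\phi_\rho-\phi_0).
\]
The linear terms in Mehler's formula cancel, so
\[
\int|u|\le\sum_{l\ge2}t^l\{(1-e)^{2-2l}-(1-\tilde e)^{2-2l}\}\le C\epsilon t^2 .
\]
The function $u$ is nonzero and symmetric, and its marginals vanish. Its positive and negative parts $u^+$ and $u^-$ therefore have the same mass $m>0$, and all their marginals equal $mg$ for a single density $g$.

Choose $t=c\sqrt\epsilon$ with $c$ so small that $m\le\epsilon^2/4$. Set $k=(\phi+g)/2$, $\tilde k=g$ and
\[
H=k\otimes k+\frac{u^+-m\,g\otimes g}{e^2},\qquad
\tilde H=g\otimes g+\frac{u^--m\,g\otimes g}{\tilde e^2}.
\]
Both functions are nonnegative, because $k\otimes k\ge g\otimes g/4$ and $m\le e^2/4=\tilde e^2$. They are densities with marginals $k$ and $\tilde k$, respectively.

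In both configurations $\bar q=(1-\epsilon/2)\phi+\epsilon g/2$. By \eqref{eq:biv}, the two observed densities differ by $-u+u^+-u^-=0$. The slopes differ by $\rho-\tilde\rho\ge\epsilon t=c\,\epsilon^{3/2}$, and (F1) completes the proof. \qed

\end{document}
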